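# The entropy of the dual set governs the complexity of nonconvex–weakly concave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual regularization solves nonconvex-concave minimax problems at the price of a bias proportional to the regularization parameter. If the objective is only $\nu$-weakly concave, this parameter cannot tend to zero. We determine, for every convex dual set, the cost of removing the bias. With the other parameters fixed, the logarithm of the number of gradient evaluations needed for an $\varepsilon$-stationary point is bounded above and below by the local metric entropy of the dual set at scales of order $\varepsilon/\nu$. On the simplex in $\mathbb R^d$, the complexity is polynomial in $d$ at each fixed accuracy, but at least $d^{\Omega(\nu^2/\varepsilon^2)}$. On the cube, coordinatewise stationarity takes $d^{\mathrm{poly}(1/\varepsilon)}$ queries, which answers a question of Bernasconi, Castiglioni, Celli and Hollender. In Hilbert space, all smooth games on two closed bounded convex sets have approximate stationary points if and only if one of the sets is compact.

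## 1 Introduction

We study the minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} g(x,y),\tag{1.1}$$
where $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are nonempty, convex and compact, and $\nabla g$ is $l$-Lipschitz. No convexity in $x$ is assumed. In $y$, we assume that $g(x,\cdot)-\frac\nu2\|\cdot\|^2$ is concave. The case $\nu=l$ covers every smooth objective.

For $\nu=0$, Zhang and Xu [1] proposed FORMDA, a stochastic descent ascent method applied to $g(x,y)-\frac{\rho_k}2\|y\|^2$ with $\rho_k\to0$. It needs $\tilde{\mathcal O}(\varepsilon^{-6.5})$ iterations. Zhang et al. [2] obtained $\mathcal O(\varepsilon^{-4.5})$ with the same kind of regularizer. Pan et al. [3] studied the optimal deterministic complexity.

In [1], concavity serves only to make the regularized function strongly concave. Regularization adds the bias $\rho_k\max_{y\in\mathcal Y}\|y\|$ to the stationarity gap. When $\nu>0$ we must keep $\rho_k>\nu$, so this bound is useful only if $\mathcal Y$ fits in one ball of radius about $\varepsilon/\nu$. The center of the regularizer, however, is still free. This suggests a question.

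> For a given dual set, such as the simplex in the multi-domain experiment of [1], what does it cost to remove the bias by moving the center? Can any other method do better?

Let $\mathcal N(S,r)$ be the least number of balls of radius $r$ that cover $S$. The answer is given by the *local entropy*
$$h(\mathcal Y,r)=\sup_{y\in\mathcal Y}\ln\mathcal N\big(\mathcal Y\cap B(y,2r),\,r\big).$$
Let $\mathcal T(\varepsilon)$ be the randomized query complexity of finding an $\varepsilon$-stationary point, and let $\Delta$ bound the initial duality gap. Put $\kappa=l/\nu$ and $K=\lceil64\nu\Delta/\varepsilon^2\rceil$. For absolute constants $c,C>0$ and $\Delta\ge C\varepsilon^2/\nu$, we prove
$$c\min\Big\{h\big(\mathcal X,\tfrac{C\varepsilon}\nu\big),h\big(\mathcal Y,\tfrac{C\varepsilon}\nu\big)\Big\}\le\ln(2+\mathcal T(\varepsilon))\le C\kappa^2K^2\ln(2K)\,h\big(\mathcal Y,\tfrac{c\varepsilon}\nu\big)+C\ln(2\kappa K).\tag{1.2}$$

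The upper bound does not involve $\mathcal X$. For fixed $\kappa$ and $K$, the bounds agree up to constant factors in value and scale whenever $\mathcal X$ has at least the entropy of $\mathcal Y$. For $\nu=l$ the players can be exchanged, so the bounds agree in this sense for every pair of sets. We count queries rather than arithmetic operations, and we do not claim that the powers of $\kappa$ and $K$ are optimal.

### 1.1 Related Works

Daskalakis et al. [4] proved an exponential lower bound for minimax problems with coupled constraints. Bernasconi and Castiglioni [5] proved PPAD-hardness for product constraints. The closest work is that of Bernasconi et al. [6], who proved a query lower bound of $2^{d^{\Omega(1)}}$ on the cube at inverse polynomial accuracy. They asked whether polynomially many queries suffice at fixed accuracy. They also noted that the enumeration method of Lipton et al. [7] handles quadratic objectives on simplices. The bounds (1.2) apply at fixed accuracy, to all smooth objectives and all convex compact sets.

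Positive results are known under additional hypotheses. Ostrovskii et al. [8] found stationary points of the max-function when $\mathcal Y$ is small. Dong et al. [9] found game-stationary points under further regularity assumptions.

Our proofs use several earlier ideas.

- The lower bound takes from [5, 6] the idea of nesting one hard fixed point problem inside another, through a pairing $\langle F(q),p\rangle$ and a quadratic term of varying sign. We replace their many copies by a periodic construction with a constant number of sparse blocks.
- The switching rule is modeled on the paths of Hirsch et al. [10] and the gates of Deligkas et al. [11]. The hiding argument follows Carmon et al. [12].
- The upper bound uses the Lipschitz encoders of Cohen et al. [13]. Its existence step is a quantitative relative of the saddle point theorem of Rabinowitz [14].
- Local entropy and its monotonicity on convex sets are familiar in statistics [15].

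**Notations.** Norms are Euclidean, $B(y,r)$ is a closed ball, and $\mathcal P_S$ is the projection onto $S$. We write $\mathcal Z=\mathcal X\times\mathcal Y$ and $J(x,y)=(x,-y)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Auxiliary symbols are local to each section.

The gradient mapping of $f$ on a closed convex set $S$ is $G=L(z-\mathcal P_S(z-\nabla f(z)/L))$. We use three standard facts [16].

- $\|G\|$ is nondecreasing in $L$.
- If $\nabla f$ is $L$-Lipschitz, the projected step decreases $f$ by at least $\|G\|^2/(2L)$.
- If $f$ is also $1$-strongly convex, then $z$ is within $2\|G\|$ of its minimizer on $S$.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 treats particular sets, and Section 5 concludes.

## 2 A Regularized Descent Ascent Algorithm with Moving Centers

Fix an initial pair $(x_0,y_0)\in\mathcal Z$, and set
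$$M=\lceil12\kappa^2\rceil,\quad L=M\nu,\quad r=\frac{\varepsilon}{1000\nu},\quad \eta=\frac{\varepsilon\,4^{-KM}}{60\kappa l},\quad \mathcal Y'=\mathcal Y\cap B\Big(y_0,\frac{K\varepsilon}{\nu}\Big).$$
We freeze the regularization parameter at $2\nu$ and make its center $u\in\mathbb R^{d_y}$ a variable:
$$\Phi(x,u)=\max_{y\in\mathcal Y'}\big\{g(x,y)-\nu\|y-u\|^2\big\}.$$
Let $y^*(x,u)$ be the maximizer. The algorithm tries sequences of centers from a finite set $\mathcal C$, which is constructed in Lemma 2.1 and does not depend on $g$.

**Algorithm 1**

- **Step 1.** Choose a sequence $(u_1,\dots,u_K)\in\mathcal C^K$ not yet tried, and set $x=x_0$.
- **Step 2.** For $k=1,\dots,K$, perform the following *round*. Set $u=u_k$, apply (2.1) once, and apply (2.2) $M$ times:
$$u\leftarrow u+\tfrac13(u-y),\tag{2.1}$$
$$(x,u)\leftarrow\Big(\mathcal P_{\mathcal X}\big(x-\tfrac1L\nabla_xg(x,y)\big),\ u+\tfrac2M(u-y)\Big).\tag{2.2}$$
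Before each update, compute $y\in\mathcal Y'$ with $\|y-y^*(x,u)\|\le\eta$ by projected gradient ascent. Return $(x,y)$ if it is $\varepsilon$-stationary.
- **Step 3.** Go to Step 1.

The center moves *away* from the maximizer, so that $\Phi$ decreases in both variables. This motion is unstable. The search finds centers that keep it bounded, and along a bounded trajectory $\Phi$ cannot decrease for long.

**Assumption 2.1.** The gradient of $g$ is $l$-Lipschitz on $\mathcal Z$, and $g(x,\cdot)-\frac\nu2\|\cdot\|^2$ is concave for every $x$, where $0<\nu\le l$.

**Assumption 2.2.** For a given $\Delta>0$, we have $\sup_{y\in\mathcal Y}g(x_0,y)-\inf_{x\in\mathcal X}g(x,y_0)\le\Delta$.

We use the stationarity gap of [1], with both step sizes equal to $1/l$.

**Definition 2.1.** A point $z\in\mathcal Z$ is *$\varepsilon$-stationary* if $\|\nabla\mathcal G(z)\|\le\varepsilon$, where
$$\nabla\mathcal G(z)=l\big(z-\mathcal P_{\mathcal Z}(z-J\nabla g(z)/l)\big).$$
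A query returns $g$ and $\nabla g$ at one point. The complexity $\mathcal T(\varepsilon)$ is the least number of queries with which a randomized algorithm returns an $\varepsilon$-stationary point with probability at least $1/2$, on every instance satisfying Assumptions 2.1 and 2.2. The algorithm is given the sets, the parameters and the initial pair.

### 2.1 Complexity analysis

We first round $\mathcal Y'$ continuously into a set that can be searched to very high precision.

**Lemma 2.1.** There are a continuous map $\mathcal R:\mathcal Y'\to\mathbb R^{d_y}$ and a finite set $\mathcal C$ such that, for all $v\in\mathcal Y'$,
$$\|\mathcal R(v)-v\|\le3r,\qquad \operatorname{dist}(\mathcal R(v),\mathcal C)\le\eta,\qquad \ln|\mathcal C|\le CKM\ln(2K)\,h(\mathcal Y,r).$$

*Proof.* For $r'\ge r$, the homothety about $y\in\mathcal Y$ with ratio $r/r'$ maps $\mathcal Y\cap B(y,2r')$ into $\mathcal Y\cap B(y,2r)$. Hence $h(\mathcal Y,r')\le h(\mathcal Y,r)$. The centers of a cover may be projected onto $\mathcal Y$. Repeated halving of the radius therefore gives a cover of $\mathcal Y'$ by balls $B(c_i,r)$, $1\le i\le n$, with
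$$\ln n\le\lceil\log_2(1000K)\rceil\,h(\mathcal Y,r).$$
If $n=1$, take $\mathcal R\equiv c_1$ and $\mathcal C=\{c_1\}$.

Otherwise, the Johnson–Lindenstrauss lemma gives $s_i\in\mathbb R^m$, with $m\le C\ln n$, such that $\|c_i-c_j\|\le\|s_i-s_j\|\le2\|c_i-c_j\|$. By Kirszbraun's extension theorem, there are a $2$-Lipschitz map $\mathsf E$ and a $1$-Lipschitz map $\mathsf D$, defined on the whole spaces, with $\mathsf E(c_i)=s_i$ and $\mathsf D(s_i)=c_i$.

Put $\mathcal R=\mathsf D\circ\mathsf E$. If $v\in B(c_i,r)$, then $\mathsf E(v)\in B(s_i,2r)$ and $\|\mathcal R(v)-v\|\le3r$. Let $\mathcal C$ be the image under $\mathsf D$ of an $\eta$-net of $\bigcup_iB(s_i,2r)$. We can take $|\mathcal C|\le n(1+4r/\eta)^m$, and $\ln(1+4r/\eta)\le CKM$. ∎

Next we record the regularity of $\Phi$.

**Lemma 2.2.** Under Assumption 2.1, the map $y^*$ is $3\kappa$-Lipschitz and
$$\nabla\Phi(x,u)=\big(\nabla_xg(x,y^*),\ 2\nu(y^*-u)\big).$$
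The map $\nabla\Phi$ is $L$-Lipschitz, $\nabla_u\Phi(x,\cdot)$ is $6\nu$-Lipschitz, and $\Phi(x,\cdot)+\nu\|\cdot\|^2$ is convex.

*Proof.* The inner problem is $\nu$-strongly concave. Adding its optimality conditions at two points gives
$$\|y^*(x,u)-y^*(x',u')\|\le\kappa\|x-x'\|+2\|u-u'\|.$$
Danskin's theorem gives the gradient. Its Lipschitz constant is at most $(l+2\nu)(1+3\kappa)\le12\kappa^2\nu$, and that of $\nabla_u\Phi(x,\cdot)$ is at most $2\nu(2+1)$. Finally, $\Phi(x,u)+\nu\|u\|^2$ is a maximum of affine functions of $u$. ∎

Call a run of Step 2 *exact* if it always uses $y=y^*(x,u)$ and ignores the stopping test. The next lemma shows that some exact run succeeds.

**Lemma 2.3.** Under Assumptions 2.1 and 2.2, there are $u_1,\dots,u_K\in\mathcal R(\mathcal Y')$ whose exact run visits an $\varepsilon/4$-stationary pair $(x,y^*(x,u))$.

*Proof.* Let $x_k$ be the value of $x$ at the start of round $k$, and let $u_k'$ be the center at its end. By the form of the updates,
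$$u_k'=\lambda u_k-(\lambda-1)\bar y_k,\qquad \lambda=\tfrac43(1+2/M)^M<10,$$
where $\bar y_k\in\mathcal Y'$ is a convex combination, with fixed weights, of the maximizers in that round.

For $v\in(\mathcal Y')^K$, use the centers $u_k=\mathcal R(v_k)$ and put $v_{K+1}=y_0$. The map
$$v\longmapsto\big(\lambda^{-1}v_{k+1}+(1-\lambda^{-1})\bar y_k\big)_{k=1}^K$$
sends $(\mathcal Y')^K$ continuously into itself. Take a fixed point, by Brouwer's theorem. There $u_k'-v_{k+1}=\lambda(u_k-v_k)$. With $\delta=33r$, this gives
$$\|u_k'-u_{k+1}\|\le\delta\quad(k<K),\qquad\|u_K'-y_0\|\le\delta.\tag{2.3}$$

Write $a_k=\|\nabla_u\Phi(x_k,u_k)\|$. Update (2.1) is a gradient step in $u$ of size $1/(6\nu)$, so it decreases $\Phi$ by at least $a_k^2/(12\nu)$. Update (2.2) is a projected gradient step on $\mathcal X\times\mathbb R^{d_y}$ of size $1/L$. Denote its gradient mappings by $G_{k,i}$.

By the convexity in Lemma 2.2, resetting $u'_{k-1}$ to $u_k$ increases $\Phi$ by at most
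$$\delta a_k+\nu\delta^2\le\frac{a_k^2}{24\nu}+7\nu\delta^2.$$
The first value of $\Phi$ is at most $\sup_yg(x_0,y)$. By (2.3), the last is at least $\inf_xg(x,y_0)-\nu\delta^2$. Summing,
$$\sum_{k=1}^K\frac{a_k^2}{24\nu}+\sum_{k=1}^K\sum_{i=1}^M\frac{\|G_{k,i}\|^2}{2M\nu}\le\Delta+7K\nu\delta^2\le\frac{K\varepsilon^2}{32\nu}.\tag{2.4}$$
Thus $\|G_{k,i}\|\le\varepsilon/4$ at some state $(x,u)$. At that state, $\|y^*-u\|\le\varepsilon/(8\nu)$.

By (2.3), (2.4) and the Cauchy–Schwarz inequality,
$$\|u-y_0\|\le\sum_k\frac{a_k}{6\nu}+\sum_{k,i}\frac{\|G_{k,i}\|}{M\nu}+K\delta\le\frac{K\varepsilon}{2\nu}.$$
Hence $y^*$ is interior to the ball defining $\mathcal Y'$. By concavity, it maximizes the regularized function over all of $\mathcal Y$.

Since projections are nonexpansive, the $y$-part of $\nabla\mathcal G(x,y^*)$ has norm at most $2\nu\|y^*-u\|$, which is the norm of the $u$-part of $G_{k,i}$. Since $l\le L$, its $x$-part is no larger than that of $G_{k,i}$. ∎

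**Theorem 2.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 returns an $\varepsilon$-stationary point after at most
$$C\kappa^5K^2\exp\Big(C\kappa^2K^2\ln(2K)\,h\big(\mathcal Y,\tfrac{\varepsilon}{1000\nu}\big)\Big)$$
gradient evaluations.

*Proof.* Replace each center in Lemma 2.3 by a point of $\mathcal C$ within distance $\eta$. We compare the resulting computed run with the exact one.

The exact maps (2.1) and (2.2) are respectively $3\kappa$-Lipschitz and $2$-Lipschitz in $(x,u)$. Each reset and each inexact update adds an error of at most $\eta$. If $e$ is the error before a round, the error during that round is therefore at most
$$2^M\big(3\kappa(e+\eta)+2\eta\big)-\eta\le4^M(e+\eta)-\eta.$$
So all errors are at most $4^{KM}\eta$, and some tested pair is within $5\kappa4^{KM}\eta$ of the pair in Lemma 2.3. The map $\nabla\mathcal G$ is $3l$-Lipschitz, so this tested pair is $\varepsilon/2$-stationary.

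Each inner problem has condition number at most $3\kappa$. It takes $\mathcal O(\kappa\ln(K\varepsilon/(\nu\eta)))=\mathcal O(\kappa KM)$ ascent steps. There are at most $K(M+1)|\mathcal C|^K$ inner problems, and Lemma 2.1 gives the bound. ∎

**Remark 2.1.** If $\mathcal Y$ lies in a ball of radius $r$, then $h(\mathcal Y,r)=0$. One center suffices and the bound is polynomial, as with the regularizer of [1].

## 3 A Lower Complexity Bound for Arbitrary Convex Sets

A set of large entropy need not contain a large ball of high dimension, as the simplex shows. We therefore build a hard function whose gradient is sparse. We then embed it along nearly orthogonal segments, which every convex set of large entropy does contain.

### 3.1 A saddle function with hidden critical points

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\chi(v)=1-\sigma(\|v\|^2-1),\qquad\varphi(s)=\sigma(2+2s)\,\sigma(2-2s).$$
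Thus $\varphi=1$ on $[-\frac12,\frac12]$ and $\varphi=0$ outside $(-1,1)$.

Let $2\le N\le\infty$. Let $E=\mathbb R^N$, or $E=\ell_2$ if $N=\infty$. Conditions on the index $N$ are void when $N=\infty$.

For a tuple $\xi$ of vectors in $E$, let $|\xi_j|$ be the largest absolute value of their $j$th coordinates. For a finite index set $A$, let $\xi^A$ be $\xi$ with all coordinates outside $A$ set to zero. Let $A^+$ consist of the index $1$ and all indices within distance $1$ of $A$. We use two terms.

- A function is *regular* if it is $C^\infty$, and it and its first two derivatives are bounded in norm by an absolute constant.
- A function $F$ is *$\omega$-local* if $F(\xi)=F(\xi^{A^+})$ whenever $A$ is finite and $|\xi_j|<\omega$ for all $j\notin A$.

For $t\in E$, define
$$\mu_j=\sigma(t_j-2)\Big[1-\sigma\Big(\sum_{i\ge j+2}\sigma(t_i-1)\Big)\Big],\qquad\mu=\sum_j\mu_j,\qquad\theta=\sigma(4\mu-1).$$
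When $\mu>0$, put
$$\varrho=\frac1\mu\sum_jj\mu_j+2\sigma(2\mu-1)-1,\qquad b_1=1-\theta\,\sigma(2\varrho-3),\qquad b_j=\theta\,\varphi(\varrho-j)\quad(j\ge2).$$
When $\mu=0$, put $b=(1,0,0,\dots)$. Informally, $b$ points one step ahead of the last active coordinate when that coordinate is large, and one step behind when it is small.

**Lemma 3.1.** The map $b:E\to E$ is $C^\infty$, has entries in $[0,1]$, and has the following properties.

(a) Each of $I_1=\{1\}$, $I_2=\{2,4,\dots\}$ and $I_3=\{3,5,\dots\}$ contains at most one $j$ with $b_j(t)\ne0$. Moreover, $\sum_j(\|\nabla b_j\|+\|\nabla^2b_j\|)\le C_b$ for an absolute constant $C_b$.

(b) If $t_i\le1$ for all $i\notin A$, then $b(t)=b(t^A)$, and this vector is supported in $A^+$.

(c) If $t_N\le2$, then for some $j$, either $b_j(t)=0$ and $t_j>1$, or $b_j(t)=1$ and $t_j<3$. In particular, $\|t-4b(t)\|\ge1$.

*Proof.* If $\mu_i>0$, then $t_i>2$, so $\mu_j=0$ for all $j\le i-2$. Hence the positive $\mu_j$ have at most two indices, and these are consecutive. A nonzero $b_j$ with $j\ge2$ requires $|\varrho-j|<1$, so $j$ is within distance $1$ of one of those indices. This gives (b) and the first part of (a).

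Since $\sigma\ge0$ has bounded second derivative, $(\sigma')^2\le C\sigma$. The locally finite sum $\Sigma=\sum_{i\ge j+2}\sigma(t_i-1)$ therefore satisfies $\|\nabla\Sigma\|^2\le C\Sigma$, and its Hessian is diagonal and bounded. The derivatives of $\sigma(\Sigma)$ vanish for $\Sigma\ge1$. Thus each $\mu_j$ is regular.

Near a point where $\mu_k>0$, the quantity $\varrho-k$ is a fixed smooth function of $\mu_{k-1},\mu_k,\mu_{k+1}$, and at most six of the $b_j$ are nonzero. Also, $b$ is constant where $\mu\le1/4$. This proves smoothness and the rest of (a).

Suppose that (c) fails. Then we have two implications:

(i) if $\mu_j>0$, then $b_j\ne0$;

(ii) if $b_j=1$ and $b_i=0$ for all $i\ge j+2$, then $\mu_j=1$.

If $\mu\ge1$, take the least $j$ with $\mu_j>0$. Then $\theta=1$ and $\varrho\ge j+1$, so $b_j=0$. This contradicts (i).

If $\frac12<\mu<1$, then $\theta=1$, and $\varrho\le N$ because $\mu_N=0$. Take $j=1$ if $\varrho\le\frac32$. Otherwise take $2\le j\le N$ with $|\varrho-j|\le\frac12$. In both cases (ii) gives $\mu\ge1$, a contradiction.

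If $0<\mu\le\frac12$, take the largest $j$ with $\mu_j>0$. Then $\varrho\le j-1$, so (i) forces $j=1$ and $b=(1,0,\dots)$. The vector $b$ has the same value if $\mu=0$. Again (ii) gives $\mu\ge1$, a contradiction. ∎

The field $t-4b(t)$ is not a gradient. The next lemma supplies what is needed to imitate it: a function that is bounded in a parameter, yet increasing in that parameter at every accessible critical point. For $v=(q^0,p^0,q^1,p^1)\in E^4$, write $Q(v)=\langle q^0,p^0\rangle+\langle q^1,p^1\rangle$.

**Lemma 3.2.** There are absolute constants $\omega,\eta,c_1>0$ and a regular function $U:\mathbb R\times E^4\to\mathbb R$ such that each $U(s,\cdot)$ is $\omega$-local and
$$\|\nabla_v(Q(v)-U(s,v))\|\le\eta,\quad|v_N|<\omega\quad\Longrightarrow\quad\partial_sU(s,v)\ge c_1.$$

*Proof.* Let $\beta_0=1/(2+16C_b)$. Take a smooth $12$-periodic function $\tau$ with values in $[0,1]$, equal to $1$ on $[-4,4]$ and $0$ on $[5,7]$. Put $D=\max|\tau'|$. Choose $H>0$ and $0<\omega\le\frac12$ so that $72D^2/H$ and $24D\omega$ are both at most $\beta_0/48$.

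Take a smooth $12$-periodic function $\beta$ such that
$$\beta(s)=\beta_0s/3\ \text{ for }|s|\le3,\qquad\beta'\ge0\ \text{ for }|s|\le5,\qquad\beta'\ge H\ \text{ for }4\le|s|\le5.$$
Then choose $0<\eta<\frac12$ with $\frac12\eta^2\max\beta'\le\beta_0/48$.

Let $S(t)=\int_0^t\sigma(|s|/\omega-1)\,ds$. This function vanishes on $[-\omega,\omega]$ and satisfies
$$0\le S'\le1,\qquad|t-S(t)|\le2\omega,\qquad tS(t)\ge S(t)^2.$$
With $\tilde p=(S(p_j))_j$, define
$$W(s,q,p)=\chi(\tilde p)\,\big\langle4b(q+\beta(s)\tilde p),\,p\big\rangle,\qquad U(s,v)=\sum_{i=0}^1\tau(s+6i)\,W(s+6i,q^i,p^i).$$
On the support of $\chi(\tilde p)$ we have $\|\tilde p\|\le2$ and $\|p\|_\infty\le3$. Regularity and locality now follow from Lemma 3.1(a) and (b). Also, $|W|\le12(\|\tilde p\|+2\omega)$.

Consider one summand, and reduce its phase $s$ modulo $12$ to $[-6,6]$. By hypothesis,
$$\|p-\tau\nabla_qW\|\le\eta,\qquad\|q-\tau\nabla_pW\|\le\eta.\tag{3.1}$$
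The key identity is $\partial_sW=\beta'\langle\nabla_qW,\tilde p\rangle$. For $|s|\le5$, it combines with (3.1) to give
$$\tau\,\partial_sW\ge\beta'\big(\langle p,\tilde p\rangle-\eta\|\tilde p\|\big)\ge\tfrac12\beta'\big(\|\tilde p\|^2-\eta^2\big).\tag{3.2}$$

We first show that $\partial_s(\tau W)\ge-\beta_0/16$ at every phase. For $|s|\ge5$ this derivative is zero. For $|s|\le4$ the bound follows from (3.2). For $4\le|s|\le5$,
$$\partial_s(\tau W)\ge\tfrac H2\|\tilde p\|^2-\tfrac12\beta'\eta^2-12D(\|\tilde p\|+2\omega)\ge-\frac{72D^2}H-\tfrac12\beta'\eta^2-24D\omega\ge-\frac{\beta_0}{16}.$$

Now let $|s|\le3$, and suppose that $\|\tilde p\|<1$. Put $q'=q+\beta\tilde p$. Then
$$q-\nabla_pW=q'-4b(q')-\beta\Big(\tilde p+4\operatorname{diag}(S'(p_i))\sum_jp_j\nabla b_j(q')\Big).$$
Here $q'_N=q_N<2$, $|\beta|\le\beta_0$ and $\|p\|_\infty\le2$. By Lemma 3.1, this vector has norm at least $1-\beta_0(1+8C_b)=\frac12$, contrary to (3.1).

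Hence $\|\tilde p\|\ge1$ when $|s|\le3$, and (3.2) gives $\partial_s(\tau W)\ge\beta_0/8$. One of the two summands always has its phase in $[-3,3]$. Thus $c_1=\beta_0/16$ works. ∎

We now combine the two lemmas into one function.

**Lemma 3.3.** There are absolute constants $\omega_0,c_0>0$ and a regular $\omega_0$-local function $P$ on $E^7\times E^6$ such that
$$\|J\xi+\nabla P(\xi)\|\ge c_0\qquad\text{whenever }|\xi_N|<\omega_0.$$
Here $J$ changes the sign of the $E^6$ component.

*Proof.* Put $\Gamma=4/c_1$, and choose an absolute constant $\Omega\ge2\Gamma C_b\sup|U|$. For $t\in E$ and $v^1,v^2,v^3\in E^4$, define
$$V=\frac12\|t\|^2+\frac\Gamma\Omega\sum_{k=1}^3\Big[Q(v^k)-\sum_{j\in I_k}b_j(t)\,U(\Omega t_j,v^k)\Big].$$
Its nonquadratic part is regular and $\omega$-local.

Suppose that $\|\nabla V\|\le\min\{\frac12,\Gamma\eta/\Omega\}$ and that all $N$th coordinates are smaller than $\omega$ in absolute value. The terms of $\nabla_tV$ that contain some $\nabla b_j$ have total norm at most $\frac12$. Hence
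$$\big|t_j-\Gamma b_j(t)\,\partial_sU(\Omega t_j,v^k)\big|\le1\qquad(j\in I_k).$$

If $b_j=0$, this gives $t_j\le1$. If $b_j=1$, the other $b_i$ with $i\in I_k$ vanish. Lemma 3.2 then applies to $v^k$ and gives $t_j\ge3$. Together these contradict Lemma 3.1(c).

Finally, in each of the six pairs, substitute $(q,p)=\sqrt{\Omega/(2\Gamma)}\,(z+w,z-w)$. The quadratic part becomes $\frac12\langle J\xi,\xi\rangle$, where $\xi$ lists $t$ and the six vectors $z$, followed by the six vectors $w$. The substitution acts on each index separately and changes the constants by absolute factors. Let $P$ be the nonquadratic part. ∎

### 3.2 Embedding in the feasible sets

Let $\gamma\in(0,1)$ be a small absolute constant, fixed in the next proof. A *star with $n$ rays of length $s$* in $\mathcal Y$ consists of a center $y\in\mathcal Y$ and unit vectors $a_1,\dots,a_n$ such that
$$y+sa_i\in\mathcal Y,\qquad|\langle a_i,a_j\rangle|\le\gamma\quad(i\ne j).$$

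**Lemma 3.4.** There are absolute constants $\gamma,c,C>0$ with the following property. If $\mathcal X$ and $\mathcal Y$ both contain stars with $n$ rays of length $C\varepsilon/\nu$, and $\Delta\ge C\varepsilon^2/\nu$, then $\mathcal T(\varepsilon)+2\ge c\sqrt n$.

*Proof.* Let $C_0$ bound $P$ and its first two derivatives. Set
$$C_1=C_0(2+\sup\|\nabla\chi\|),\quad R=C_1+2,\quad m_0=\lceil128R^2/\omega_0^2\rceil,\quad m=13(3m_0+1),\quad s_0=C_0\sqrt m.$$
Choose $\gamma\le1/(2m)$ and $\varepsilon_0$ small, and $\Lambda$ large, so that
$$e_0:=2\varepsilon_0+\frac{C_1}{\sqrt\Lambda}\le1,\qquad2\sqrt m\,\big(e_0+s_0\sqrt{2\gamma}+\gamma s_0\big)<c_0.\tag{3.3}$$
We first treat stars of length $s_0$ centered at the origin, and rescale at the end.

*The instance.* Let $\mathcal X_0$ and $\mathcal Y_0$ be the convex hulls of the stars, including their centers. Put $\mathcal Z_0=\mathcal X_0\times\mathcal Y_0$, and regard all rays as vectors of the product space.

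Form $n'=\lfloor n/14\rfloor$ disjoint groups, each containing seven pairs of primal rays and six pairs of dual rays. Let $N=\lfloor\sqrt{n'/(8m_0)}\rfloor$. If $N<2$, then $n$ is bounded and there is nothing to prove.

Given an injection $\pi:\{1,\dots,N\}\to\{1,\dots,n'\}$, define a linear map $\Psi$ into $E^7\times E^6$ as follows. The thirteen coordinates of $\Psi z$ with index $j$ are $\langle a^+-a^-,z\rangle$, where $(a^+,a^-)$ runs over the pairs in group $\pi(j)$. The primal pairs give the $E^7$ component, so $\Psi J=J\Psi$.

For $z=(x,y)$, put $F(z)=\chi(z/R)P(\Psi z)$ and
$$g(z)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\tfrac\Lambda2\operatorname{dist}(x,\mathcal X_0)^2-\tfrac\Lambda2\operatorname{dist}(y,\mathcal Y_0)^2+F(z).$$
The duality gap at the origin is at most $2C_0$.

*Smoothness.* Say that $z$ *activates* a group if $\|z\|\le2R$ and $|\langle a,z\rangle|\ge\omega_0/4$ for some ray $a$ in it. If $k$ rays satisfy this inequality, summing them with suitable signs gives
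$$k\omega_0/4\le2R\sqrt{k+k^2\gamma}.$$
Hence $k\le m_0$, and at most $m_0$ groups are activated.

Let $\|z\|\le2R$, and let $A$ be the set of $j$ such that $z$ activates $\pi(j)$. By locality,
$$P(\Psi z')=P\big((\Psi z')^{A^+}\big)\qquad\text{for }\|z'-z\|<\omega_0/4.\tag{3.4}$$
The linear map $z'\mapsto(\Psi z')^{A^+}$ has at most $m$ nonzero rows, so its squared norm is at most $2+4m\gamma\le4$. Therefore $\|\nabla F\|\le C_1$ and $\|\nabla^2F\|\le C$. For $\|z\|>2R$, the function $F$ vanishes near $z$. Thus $\nabla g$ is $l_0$-Lipschitz for an absolute constant $l_0\ge1+\Lambda$.

*Stationary points activate $\pi(N)$.* Let $z$ be $\varepsilon_0$-stationary, with any $l\ge l_0$ in Definition 2.1. Freeze $f=-J\nabla F(z)$, and consider
$$\psi(z')=\tfrac12\|z'-f\|^2+\tfrac\Lambda2\operatorname{dist}(z',\mathcal Z_0)^2.$$
Since $\nabla\psi(z)=J\nabla g(z)$, the point $z$ is within $2\varepsilon_0$ of the minimizer of $\psi$ on $\mathcal Z$.

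Let $\bar z=\mathcal P_{\mathcal Z_0}f$. Because $0\in\mathcal Z_0$, both $\|\bar z\|$ and $\|\bar z-f\|$ are at most $C_1$. The projection inequality gives $\langle\bar z-f,z'-\bar z\rangle\ge-C_1\operatorname{dist}(z',\mathcal Z_0)$, and hence
$$\psi(z')\ge\psi(\bar z)+\tfrac12\|z'-\bar z\|^2-\frac{C_1^2}{2\Lambda}.$$
As $\bar z\in\mathcal Z$, the minimizer is within $C_1/\sqrt\Lambda$ of $\bar z$. It follows that $\|z-\bar z\|\le e_0$ and $\|z\|<R$.

Put $\xi=(\Psi z)^{A^+}$ and $\hat\xi=-J\nabla P(\xi)$. By locality, $\hat\xi$ is supported in $A^+$, so $\|\hat\xi\|_1\le s_0$. Let $i$ range over its at most $m$ scalar coordinates there. By (3.4),
$$f=\sum_i\hat\xi_i(a_i^+-a_i^-)=f^+-f^-,$$
where $f^+$ collects the rays with positive coefficients and $-f^-$ those with negative coefficients. The vectors $f^+$ and $f^-$ use disjoint sets of rays, each with total weight at most $s_0$. In particular, $f^+\in\mathcal Z_0$.

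All inner products of rays are at least $-\gamma$. The projection inequality therefore gives
$$\|\bar z-f^+\|^2\le\langle f-f^+,\bar z-f^+\rangle=-\langle f^-,\bar z\rangle+\langle f^-,f^+\rangle\le2\gamma s_0^2.$$
Also, $|\langle a_i^+-a_i^-,f^+\rangle-\hat\xi_i|\le2\gamma s_0$ for every $i$. With (3.3), we obtain
$$\|J\xi+\nabla P(\xi)\|=\|\xi-\hat\xi\|\le\sqrt m\,\big(2\|z-f^+\|+2\gamma s_0\big)<c_0.$$
Lemma 3.3 forces $|\xi_N|\ge\omega_0$, so $z$ activates $\pi(N)$.

*Counting queries.* Draw $\pi$ uniformly at random, and fix the random seed of an algorithm making $N-1$ queries. Call its output the $N$th point.

Let $g^{(k)}$ be $g$ with $\Psi z$ replaced by $(\Psi z)^{\{1,\dots,k\}}$. Run the algorithm while answering its $k$th query from $g^{(k)}$. Its $k$th point then depends only on $\pi(1),\dots,\pi(k-1)$. It activates one of $\pi(k),\dots,\pi(N)$ with probability at most $m_0N/(n'-N)$.

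With probability at least $3/4$, this happens for no $k\le N$. On that event, locality gives $g=g^{(k)}$ near the $k$th point for every $k$. The run then coincides with the run on $g$, and its output does not activate $\pi(N)$. Averaging over the seed, for some $\pi$ the success probability is at most $1/4$.

*Rescaling.* Let $z_0$ be the pair of centers of the given stars, and put $\lambda=l_0\varepsilon/(\nu\varepsilon_0)$. By convexity, the stars can be shortened to length $\lambda s_0\le C\varepsilon/\nu$. Use the objective
$$\frac{\nu\lambda^2}{l_0}\,g\Big(\frac{z-z_0}\lambda\Big)$$
with initial pair $z_0$. Its gradient is $\nu$-Lipschitz, so Assumption 2.1 holds. Its initial duality gap is at most $C\varepsilon^2/\nu$. Its $\varepsilon$-stationary points correspond to $\varepsilon_0$-stationary points of $g$ with parameter $ll_0/\nu\ge l_0$. Thus $\mathcal T(\varepsilon)\ge N$. ∎

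It remains to find large stars.

**Lemma 3.5.** If every star of length $r/2$ in $\mathcal Y$ has at most $n$ rays, then $h(\mathcal Y,r)\le\lceil6/\gamma^2\rceil\ln(2n+1)$.

*Proof.* Fix $y\in\mathcal Y$ and $\rho\ge r$. Consider the directions from $y$ to points $p\in\mathcal Y$ with $\rho/2\le\|p-y\|\le\rho$. Choose a maximal family $a_i$ of these directions with pairwise inner products at most $\gamma$ in absolute value. By convexity it forms a star of length $r/2$, so it has at most $n$ members.

By maximality, each such $p$ satisfies $\pm\langle p-y,a_i\rangle\ge\gamma\rho/2$ for some $i$ and some sign. Then
$$\|p-y\mp\tfrac{\gamma\rho}2a_i\|^2\le\rho^2(1-\gamma^2/4).$$
Adding the ball $B(y,\rho/2)$, we cover $\mathcal Y\cap B(y,\rho)$ by $2n+1$ balls of radius $\rho e^{-\gamma^2/8}$. Project their centers onto $\mathcal Y$ and repeat. Starting from $\rho=2r$, the radius is at most $r$ after at most $\lceil6/\gamma^2\rceil$ repetitions. ∎

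**Theorem 3.1.** There are absolute constants $c,C>0$ such that, for all nonempty convex compact $\mathcal X,\mathcal Y$, all $l\ge\nu>0$ and all $\Delta\ge C\varepsilon^2/\nu$,
$$\ln(2+\mathcal T(\varepsilon))\ge c\min\big\{h(\mathcal X,C\varepsilon/\nu),\,h(\mathcal Y,C\varepsilon/\nu)\big\}.$$

*Proof.* Let $r$ be twice the length in Lemma 3.4. Let $n$ be the largest number such that both sets contain stars with $n$ rays of length $r/2$. Lemma 3.5 bounds the smaller of $h(\mathcal X,r)$ and $h(\mathcal Y,r)$ by $C\ln(2n+1)$. Lemma 3.4 bounds this in turn by $C\ln(2+\mathcal T(\varepsilon))$. ∎

**Remark 3.1.** Theorems 2.1 and 3.1 give (1.2). The lower bound uses noiseless oracles, so it also applies to stochastic methods. It remains valid if a query reveals $g$ on an arbitrarily small neighborhood of the query point.

## 4 Consequences for Particular Feasible Sets

We use Maurey's covering bound [17]: the convex hull of $p$ vectors of norm at most $R$ is covered by $p^{\lceil R^2/r^2\rceil}$ balls of radius $r$.

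Firstly, we consider the probability simplex.

**Corollary 4.1.** Let $\mathcal X=\mathcal Y$ be the probability simplex in $\mathbb R^d$. If $\nu d^{-1/4}\le\varepsilon\le c\nu$ and $\Delta\ge C\varepsilon^2/\nu$, then
$$c\,\frac{\nu^2}{\varepsilon^2}\ln d\ \le\ \ln(2+\mathcal T(\varepsilon))\ \le\ C\kappa^2K^2\ln(2K)\,\frac{\nu^2}{\varepsilon^2}\ln d.$$
The upper bound holds for every $\mathcal X$. For bounded $\kappa$ and $K$, the complexity is $d^{\Theta(\nu^2/\varepsilon^2)}$.

*Proof.* Maurey's bound gives $h(\mathcal Y,r)\le\lceil r^{-2}\rceil\ln d$.

For the reverse estimate, let $d^{-1/4}\le r\le1/16$ and $k=\lceil1/(4r^2)\rceil$. The uniform distributions on $k$-element subsets lie within $2r$ of the barycenter. If two subsets share at most $k/4$ elements, the squared distance between their distributions is at least $3/(2k)>4r^2$.

A random $k$-element subset shares more than $k/4$ elements with a given one with probability at most $2^k(k/d)^{k/4}$. This is at most $d^{-k/16}$, because $k\le\sqrt d$ and $d\ge2^{16}$. Greedy selection therefore gives $h(\mathcal Y,r)\ge(\ln d)/(64r^2)$. Now apply (1.2). ∎

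Secondly, we consider the cube. By volume comparison, $h([0,1]^d,r)=\Theta(d)$ for $r\le1/4$. So the Euclidean gap requires exponentially many queries at a small fixed accuracy. The coordinatewise criterion of [6] behaves differently. The next result answers the first question in [6, Section 7], in the normalization of their Theorem 6.1.

**Corollary 4.2.** Let $d\ge2$ and $0<\varepsilon\le1$. Suppose that $g:[0,1]^d\times[0,1]^d\to[-1,1]$ and $\nabla g$ are both $1$-Lipschitz. Then $d^{\mathrm{poly}(1/\varepsilon)}$ queries suffice to find $(x,y)$ such that, for all $i$ and all $t\in[0,1]$,
$$-\partial_{x_i}g(x,y)\,(t-x_i)\le\varepsilon,\qquad\partial_{y_i}g(x,y)\,(t-y_i)\le\varepsilon.$$

*Proof.* Put $R=16/\varepsilon^2$, $\mathcal X=[0,1]^d$ and $\mathcal Y=\{y\in[0,1]^d:\sum_iy_i\le R\}$. Maurey's bound gives $h(\mathcal Y,r)\le\lceil R^2/r^2\rceil\ln(d+1)$. Theorem 2.1, with $l=\nu=1$ and $\Delta=2$, finds an $\varepsilon/4$-stationary point $z$ within the stated budget.

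Return $(x,y)=\mathcal P_{\mathcal Z}(z-J\nabla g(z))$. By the projection condition and smoothness, $-J\nabla g(x,y)+e$ is normal to $\mathcal Z$ at $(x,y)$ for some $e$ with $\|e\|\le\varepsilon/2$. This gives the inequalities for $x$.

For $y$, we have
$$\nabla_yg(x,y)+e_y=\lambda\mathbf 1+w,$$
where $w$ is normal to the cube at $y$ and $\lambda\ge0$. If $\lambda>0$, then $\sum_iy_i=R$, so at least $R$ coordinates of $y$ are positive. At those coordinates $w_i\ge0$. Hence $\lambda\sqrt R\le\|\nabla_yg+e_y\|\le2$, that is, $\lambda\le\varepsilon/2$. Since $w_i(t-y_i)\le0$, the inequalities for $y$ follow. ∎

Finally, we pass to infinite dimensions. Lin and Sternfeld [18] proved that every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points. For games, compactness of a single factor is exactly what is needed.

**Corollary 4.3.** Let $\mathcal X$ and $\mathcal Y$ be nonempty closed bounded convex subsets of Hilbert spaces. The following are equivalent.

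(a) Every $g$ with Lipschitz gradient on $\mathcal X\times\mathcal Y$ has an $\varepsilon$-stationary point for every $\varepsilon>0$.

(b) At least one of $\mathcal X$ and $\mathcal Y$ is compact.

*Proof.* Assume (b). Exchanging the players and negating $g$ if necessary, let $\mathcal Y$ be compact. The function $g$ is bounded, so Assumptions 2.1 and 2.2 hold with $\nu=l$ and some finite $\Delta$. The proof of Lemma 2.3 applies with $\mathcal R$ the identity and with Schauder's fixed point theorem in place of Brouwer's. This gives (a).

If $\mathcal Y$ is not compact, it contains a sequence with pairwise distances at least some $s>0$. Pass to a subsequence converging weakly to $\bar y\in\mathcal Y$. After discarding at most one term, $\|y_i-\bar y\|\ge s/2$. The unit vectors $a_i=(y_i-\bar y)/\|y_i-\bar y\|$ tend weakly to zero, so a further subsequence satisfies
$$|\langle a_i,a_j\rangle|\le\gamma\,2^{-\max\{i,j\}}\qquad(i\ne j).$$
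This is an infinite star whose Gram matrix is a bounded operator on $\ell_2$.

If neither set is compact, use two such stars in the construction of Lemma 3.4, with $N=\infty$ and $\pi$ the identity. The bounded Gram matrices ensure that $\Psi$ maps into $E^7\times E^6$. After rescaling, an $\varepsilon_0$-stationary point would give $\|J\xi+\nabla P(\xi)\|<c_0$. For $N=\infty$, Lemma 3.3 excludes this at every $\xi$. So (a) fails. ∎

## 5 Conclusions

When the objective is only weakly concave, the bias of dual regularization can be removed by moving the center of the regularizer. The cost is exponential in the local entropy of the dual set at scale $\varepsilon/\nu$. No algorithm avoids this dependence once the primal set has at least as much entropy.

Two questions remain open. One is the optimal dependence of the exponent on $\kappa$ and $K$. The other is whether the search over centers can be replaced by a practical single-loop method on sets of small entropy, such as the simplex.
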